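\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[toc,page]{appendix}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\X}{\mathbb{X}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\U}{\mathsf{U}}
\newcommand{\A}{\mathsf{A}}
\newcommand{\B}{\mathsf{B}}
\newcommand{\dd}{\boldsymbol{d}}
\newcommand{\one}{\mathbf{1}_{\G}}
\newcommand{\emom}{e_{\mathrm{mom}}}

\begin{document}

\title{Large-sample minimax optimality of sums among continuous parallel statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chakravorty, Cleveland and Wolfe defined the class of embarrassingly parallel statistics, and built distributed estimators from its simplest members, the sums of transformations. We ask how much the rest of the class can add. We consider deterministic procedures that evaluate continuous parallel statistics of dimensions $d_1,\dots,d_r$ in $r$ adaptive rounds, on data from a compact connected metric space. We prove that, as the sample size grows, sums of exactly the same dimensions attain the same minimax error for every weakly continuous functional of the empirical distribution. The proof is a simulation theorem with an explicit sample size, and a construction shows that this size must grow exponentially in $r$. It follows that separable approximants to continuous objective functions are asymptotically minimax among one-round procedures, in the uniform norm. We also show that the minimax error for the median of an odd number $N\ge\prod_i(2d_i+1)$ of points in $[0,1]$ is exactly $\frac12\prod_i(d_i+1)^{-1}$, the error of repeated binning. All errors are worst-case errors over data sets.
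\end{abstract}

\noindent{\it Keywords:} Adaptive measurements, lower bounds, mergeable summaries, parallel algorithms, sample quantiles

\vspace{\baselineskip}
\noindent{\it AMS subject classifications:} 62B05, 62G05, 41A46, 65Y20, 68W15

\section{Introduction}\label{sec:intro}

When a data set is spread over many machines, the convenient statistics are those that can be computed on each part and then combined exactly. They are called distributive aggregates in the database literature \citep{Gray}, and are the exact case \citep{Batagelj} of mergeable summaries \citep{Agarwal}. \citet{CCW} call them strongly embarrassingly parallel (SEP). Their estimators replace an objective function by a separable approximant, which depends on the data through finitely many sums $\sum_i\tau(x_i)$. They observe that such sums form a proper subclass of the SEP statistics. This leaves open whether a nonlinear rule for combining, perhaps used over several map-reduce rounds, could be much more accurate for the same number of transmitted values.

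Some regularity is needed to pose the question, since one real number can encode a whole data set. We assume only continuity. Lower bounds for continuous encodings usually come from the Borsuk--Ulam theorem; see \citet{DHM}, and \citet{Wagstaff} for sums over multi-sets. Adaptivity weakens such bounds considerably. \citet{KNU} recover a vector in $\R^m$ to any precision from $\lceil\log_2m\rceil+1$ adaptive continuous measurements. Accordingly, the general lower bound of \citet{Ullrich} for $n$ such measurements is the classical bound for $2^n-1$ linear ones. These results make no use of mergeability.

For algorithms that store finitely many bits, there is a theory of reductions to linear sketches. It begins with \citet{Ganguly} and \citet{LNW}, and covers multiple passes \citep{AHLW}. The stream length that it requires is studied by \citet{KP} and \citet{JLY}. We borrow from this theory the idea of collecting differences of indistinguishable inputs into a lattice. Its arguments count memory states and use deletions, and neither is available here. Bounds for multi-pass selection \citep{MP} likewise concern a different resource, the number of observations stored for comparison.

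In this article we show that, on a compact connected domain and in large samples, every deterministic adaptive procedure built from continuous SEP statistics can be simulated by continuous sums, up to a small perturbation of the data. The number of rounds and the dimension of each round are unchanged. For these statistics the exponential allowance $2^n-1$ is thus replaced by $n$, and worst-case lower bounds for linear measurements of a distribution transfer with their constants as the sample size grows. We use this to determine how far the approximation underlying the quantile estimator of \citet{CCW} can be improved. With $d$ transmitted values its uniform error is of order $d^{-1}$. The best order attainable by continuous SEP statistics in large samples is $d^{-3/2}$ in one round and $d^{-2}$ in two, and further rounds do not improve it. A separate argument gives the exact minimax error for the quantile itself.

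Section \ref{sec:schemes} sets out the model. Section \ref{sec:reduction} states the simulation theorem and its consequences for general functionals and separable approximants. Section \ref{sec:limits} treats sample quantiles, local regression neighborhoods and the quantile objective function. Section \ref{sec:small} shows by construction that a large sample is necessary, and section \ref{sec:disc} discusses what remains open. Proofs are given in the appendices.

\section{Parallel schemes}\label{sec:schemes}

Throughout, $\X$ is a compact connected metric space with more than one point, scaled to have diameter at most one. A data set $X$ is a finite multi-set in $\X$, with size $|X|$ and empirical distribution $P_X$. We identify $X$ with its multiplicity function, so that $X+Y$ is the pooled data set. A finitely supported distribution is likewise identified with its mass function. Inequalities between such functions are pointwise.

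The data sets of size $n$ form a compact connected space $\mathcal P_n$ under the metric $\min_\pi\max_i\operatorname{dist}(x_i,y_{\pi(i)})$, where $\pi$ ranges over permutations. A statistic is continuous if its restriction to each $\mathcal P_n$ is continuous.

\subsection{Definitions and examples}

\begin{definition}\label{def:sep}
A statistic $\T$ with values in $\R^d$ is SEP, of dimension $d$, if for all data sets $X,X',Y$ with $|X|=|X'|$,
\begin{equation}\label{eq:sep}
\T(X)=\T(X')\quad\Longrightarrow\quad\T(X+Y)=\T(X'+Y).
\end{equation}
It is a sum of transformations (SOT) if $\T(X)=\sum_i\tau(x_i)$ for some $\tau\colon\X\to\R^d$.
\end{definition}

Every SEP statistic in the sense of \citet{CCW} satisfies \eqref{eq:sep}, as one sees from a partition into two parts. A tuple of SEP statistics is SEP.

\begin{example}[Nonlinear combination]
The $d$ largest values of a continuous function on the data, padded with a constant if $|X|<d$, form a continuous SEP statistic. So do $\min\{1,\sum_i\tau(x_i)\}$ for continuous $\tau\ge0$, and $\prod_iw(x_i)$ for a continuous complex-valued $w$ that may have zeros.
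\end{example}

\begin{definition}
Let $\dd=(d_1,\dots,d_r)$ be a vector of positive integers. A parallel scheme $\A$ with profile $\dd$ acts on a data set $X$ of known size $N$ in $r$ rounds. In round $i$ it selects a continuous SEP statistic $\T_i$ of dimension $d_i$, as a function of the earlier answers, and receives the answer $\T_i(X)$. The list of answers is its transcript $\A(X)$.
\end{definition}

The statistics may depend on $N$. The selection rules, and the map from transcripts to estimates, are deterministic but otherwise arbitrary. In particular, a one-round estimator is any function of continuous SEP statistics of total dimension $d_1$. This covers every weakly embarrassingly parallel statistic of \citet{CCW} whose SEP constituents are continuous.

\begin{definition}
A moment scheme $\B$ with profile $\dd$ acts on a Borel probability measure $P$ on $\X$. In round $i$ it selects a continuous $\tau_i\colon\X\to\R^{d_i}$, as a function of the earlier answers, and receives $\int\tau_i\,dP$. Its transcript is $\B(P)$.
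\end{definition}

Applied to $P_X$, a moment scheme is a parallel scheme that uses only SOT statistics. Since it must handle a convex set of inputs by linear measurements, its limitations can be found by linear algebra.

\subsection{The role of continuity}

If $\tau$ maps $[0,1]$ injectively into a set of reals that is linearly independent over $\mathbb Q$, then the single sum $\sum_i\tau(x_i)$ determines $X$. Thus no lower bound on dimension holds without a regularity assumption. The same encoding is continuous on a finite domain, which is why we assume that $\X$ is connected. We impose no smoothness, modulus of continuity or limit on numerical precision.

\section{Reduction to sums of transformations}\label{sec:reduction}

Our main result says that moments of a distribution suffice to produce the exact transcript of a parallel scheme on a slightly contaminated copy of that distribution.

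\begin{theorem}[Simulation by sums]\label{thm:sim}
Let $\G\subset\X$ have $D\ge2$ points, let $0<\epsilon\le1$, and suppose that
\begin{equation}\label{eq:size}
N\ge\big((2D)^9/\epsilon\big)^{r+1}.
\end{equation}
For every parallel scheme $\A$ with profile $\dd=(d_1,\dots,d_r)$ and sample size $N$, there are a moment scheme $\B$ with the same profile and a map $\Phi$ with the following property. For every distribution $P$ on $\G$, there is a data set $X^*$ of $N$ points in $\X$ such that
\[
X^*\ge(1-\epsilon)NP\qquad\text{and}\qquad\Phi\big(\B(P)\big)=\A(X^*).
\]
\end{theorem}

\begin{proof}
See Appendix \ref{app:sim}.
\end{proof}

The proof tracks connected sets of data sets on which the answers so far are constant. Lebesgue's covering theorem shows that a statistic of dimension $d$ cannot obstruct $d+1$ independent directions of motion within such sets. Property \eqref{eq:sep} allows an unobstructed motion to be repeated inside a larger data set, and to be combined with others. The unobstructed motions therefore approximately fill a linear subspace, which loses at most $d_i$ dimensions in round $i$. The contaminating points serve as a reserve from which the motions are carried out.

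Now let $\psi$ be a weakly continuous map from the probability measures on $\X$ into a metric space. Its modulus of continuity $\omega$ for the Wasserstein distance $W_1$ tends to zero at zero, by compactness. Define the minimax errors
\begin{align*}
e_N(\psi,\dd)&:=\inf_{\A,\,\hat\psi}\ \sup_{|X|=N}\operatorname{dist}\big(\hat\psi(\A(X)),\psi(P_X)\big),\\
\emom(\psi,\dd)&:=\inf_{\B,\,\hat\psi}\ \sup_{P}\operatorname{dist}\big(\hat\psi(\B(P)),\psi(P)\big),
\end{align*}
where $\A$ and $\B$ range over parallel schemes and moment schemes with profile $\dd$.

\begin{theorem}[Equality of minimax errors]\label{thm:minimax}
Suppose that $\X$ is covered by open balls of radius $\delta\le1$ around $D\ge2$ distinct points. If $N\ge((2D)^9/\delta)^{r+1}$, then
\[
\emom(\psi,\dd)-\omega(2\delta)\le e_N(\psi,\dd)\le\emom(\psi,\dd).
\]
Hence $e_N(\psi,\dd)\to\emom(\psi,\dd)$ as $N\to\infty$, for every weakly continuous $\psi$ and every profile $\dd$.
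\end{theorem}

\begin{proof}
See Appendix \ref{app:minimax}.
\end{proof}

The functionals considered by \citet{CCW} are objective functions
\[
\psi_\Gamma(P)(\theta):=\int\Gamma(x,\theta)\,dP(x),\qquad\theta\in\Theta.
\]
We take $\Theta$ to be a compact metric space and $\Gamma$ to be real and continuous. Then $\psi_\Gamma$ is a weakly continuous map into the bounded functions on $\Theta$, with the uniform norm. Their method replaces $\Gamma$ by a finitely additively separable (FAS) function, meaning a finite sum of products $f_j(x)g_j(\theta)$. In one round, the best such replacement cannot be improved asymptotically by even a constant factor.

\begin{theorem}[Optimality of FAS approximants]\label{thm:fas}
For $\Gamma$ as above and the one-round profile $(d)$,
\[
\lim_{N\to\infty}e_N\big(\psi_\Gamma,(d)\big)=a_d(\Gamma):=\inf\ \sup_{x,\theta}\Big|\Gamma(x,\theta)-g_0(\theta)-\sum_{j=1}^df_j(x)g_j(\theta)\Big|,
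\]
where the infimum is over continuous real functions $f_j$ and arbitrary real functions $g_j$.
\end{theorem}

\begin{proof}
See Appendix \ref{app:minimax}.
\end{proof}

Give $\X$ and $\Theta$ any probability measures, and let $\eta_1\ge\eta_2\ge\cdots$ be the singular values of $\Gamma$. Schmidt's theorem on best approximations of given rank yields $a_d(\Gamma)^2\ge\sum_{j>d+1}\eta_j^2$. The $L^2$ error computed by \citet{CCW} for their approximant with $d+1$ terms is therefore an asymptotic lower bound on the uniform error of every one-round parallel scheme of dimension $d$.

\section{Limits of distributed estimation}\label{sec:limits}

In this section and the next, $\X=[0,1]$. For a profile $\dd$ we write
\[
M:=\prod_{i=1}^r(d_i+1),\qquad L:=\prod_{i=1}^r(2d_i+1).
\]

\subsection{Sample quantiles and local regression neighborhoods}

Quantiles are not weakly continuous, so Theorem \ref{thm:minimax} does not apply to them. A direct use of the covering argument gives an exact answer, at a much smaller sample size than \eqref{eq:size}.

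\begin{theorem}\label{thm:quantile}
Suppose that $\min(k,N+1-k)\ge(L+1)/2$. Then the order statistic $x_{(k)}$ satisfies
\[
\inf_{\A,\,\hat q}\ \sup_{|X|=N}\big|\hat q(\A(X))-x_{(k)}\big|=\frac1{2M},
\]
where $\A$ ranges over parallel schemes with profile $\dd$. The infimum is approached by repeated binning with continuous SOT statistics.
\end{theorem}

\begin{proof}
See Appendix \ref{app:quantile}.
\end{proof}

For the median of an odd sample, the condition is $N\ge L$. \citet{CCW} report that their Fourier estimator outperforms binning on two particular distributions. Theorem \ref{thm:quantile} shows that no choice of continuous transformations, combination rule or final estimator can give such an advantage in the worst case.

\begin{example}[Local regression]
Fix a fitting point $x\in[0,1]$ and put $w=\max(x,1-x)$. Local regression uses a neighborhood whose radius is the $k$th smallest of the distances $|x_i-x|$. Under the condition of Theorem \ref{thm:quantile}, the minimax error for this radius is exactly $w/(2M)$. For the upper bound, apply the theorem to the values $|x_i-x|/w$. For the lower bound, confine the data to the longer side of $x$.
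\end{example}

\subsection{The quantile objective function}

Apart from a factor $1/2$ and a term involving only the mean, the objective function for any quantile is
\[
\psi_0(P)(\theta):=\int|x-\theta|\,dP(x),\qquad\theta\in[0,1].
\]
The Fourier approximant of \citet{CCW} uses $2J$ sums. Its worst-case error, attained when all observations equal $\theta$, is $\frac4\pi\sum_{j>J}(2j-1)^{-2}\sim1/(\pi J)$.

\begin{theorem}\label{thm:loss}
Let $d=d_1+\dots+d_r$ and $N\ge(6d+6)^{20(r+1)}$. There are absolute constants $c,C>0$ such that, in the uniform norm:\\
(A) If $r=1$, then $c\,d^{-3/2}\le e_N(\psi_0,\dd)\le C\,d^{-3/2}$.\\
(B) For every profile, $e_N(\psi_0,\dd)\ge\frac18(d+1)^{-2}$.\\
(C) For the two-round profile $\dd=(n,3n+1)$, $e_N(\psi_0,\dd)\le\frac12n^{-2}$.
\end{theorem}

\begin{proof}
See Appendix \ref{app:loss}.
\end{proof}

The order $d^{-3/2}$ for linear approximation is a classical Kolmogorov width, going back to Gluskin and Kashin; see \citet[Chapter VII]{Pinkus}. The new content of Theorem \ref{thm:loss} is that the lower bounds hold for all continuous SEP statistics. Both fail without property \eqref{eq:sep}, so no argument valid for general continuous statistics could prove them.

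\begin{example}[Continuous statistics that are not SEP]
Let $\lambda$ be Lebesgue measure. Take as knots $0$, $1$ and the $j/n$ quantiles of $(P_X+\lambda)/2$ for $0<j<n$. These depend continuously on $X$. Report the interior knots, and the values of $\psi_0(P_X)$ at all knots, which makes $2n$ numbers. An open gap between knots has length $h$ and $P_X$-mass $w$ with $h+w\le2/n$. Linear interpolation therefore has error at most $hw/2\le\frac12n^{-2}$, in one round.

With $d$ adaptive scalar measurements, the algorithm of \citet{KNU} recovers the values of $\psi_0(P_X)$ at $2^{d-1}$ equally spaced points to any precision. This gives uniform error $O(2^{-d})$.
\end{example}

\section{Recovery of small samples}\label{sec:small}

The sample sizes required above grow exponentially with the number of rounds. This is unavoidable: below a threshold of this kind, continuous sums recover the entire data set to any precision. Our construction follows the plan of \citet{KNU}, which is first to find a family of separated cells containing the input and then to encode the cell. Here both steps must be performed by sums.

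\begin{theorem}\label{thm:small}
Suppose that $N<M/3$, and let $\delta>0$. There is a parallel scheme with profile $\dd$, using only continuous SOT statistics, such that any two data sets of size $N$ with the same transcript satisfy $|x_{(k)}-x'_{(k)}|\le\delta$ for all $k$.
\end{theorem}

\begin{proposition}\label{prop:sharp}
Let $\G\subset[0,1]$ have $D\ge r+2$ points, and let $\epsilon=1/D$. If $N<\frac13((D-1)/r)^r$, then the conclusion of Theorem \ref{thm:sim} fails for some parallel scheme with $r$ rounds.
\end{proposition}

\begin{proof}
Both results are proved in Appendix \ref{app:small}.
\end{proof}

Thus the minimax error for the median of an odd sample is zero for $N<M/3$, and is $1/(2M)$ for $N\ge L$. For $\epsilon=1/D$, large $D$ and $r\le\sqrt D$, the sample size needed for simulation on $[0,1]$ is $D^{\Theta(r)}$. In that range \eqref{eq:size} is optimal up to the constant in the exponent.

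\section{Discussion}\label{sec:disc}

For continuous statistics on a compact connected domain, the restriction to sums made by \citet{CCW} costs nothing in the large-sample minimax error of a weakly continuous functional. The remaining freedom lies in the choice of transformations and the number of rounds. Each further round divides the error for a single quantile by its number of bins, while for the whole quantile objective function two rounds already give the optimal order.

We have not optimized the exponent in \eqref{eq:size}, and we do not determine the minimax error for the median when $M/3\le N<L$. Our lower bounds concern deterministic schemes and worst-case data. They make no claim about randomized schemes or about average errors under independent sampling. The scheme of Theorem \ref{thm:small} relies on exact real arithmetic, and is intended only to mark the limits of the lower bounds.

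\begin{appendices}

\section{Proof of Theorem \ref{thm:sim}}\label{app:sim}

A continuum is a nonempty compact connected metric space. We use Lebesgue's covering theorem \citep[Chapter IV]{HW}: if finitely many open sets cover $[0,1]^{d+1}$, and no point lies in more than $d+1$ of them, then one of them meets two opposite faces. We need the following form of a standard consequence.

\begin{lemma}\label{lem:cross}
Let $C_0,\dots,C_d$ be continua, let $a_j,b_j\in C_j$, and let $f\colon\prod_jC_j\to\R^d$ be continuous. There are an index $j$ and a continuum in $\prod_kC_k$ on which $f$ is constant, and whose $j$th projection contains $a_j$ and $b_j$.
\end{lemma}

\begin{proof}
Embed each $C_k$ in the Hilbert cube $Q$, regarded as a compact convex subset of $\ell^2$. Extend $f$ continuously to $Q^{d+1}$ by Tietze's theorem. Fix $n$. By connectedness, $a_k$ and $b_k$ are joined by a finite chain in $C_k$ with steps shorter than $1/n$. They are therefore joined by a polygonal path $\gamma_k\colon[0,1]\to Q$ within $1/n$ of $C_k$. Put $\gamma(t)=(\gamma_0(t_0),\dots,\gamma_d(t_d))$.

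Cover $\R^d$ by open sets of diameter at most $1/n$, with no point in more than $d+1$ of them. The connected components of their preimages under $f\circ\gamma$ form an open cover of $[0,1]^{d+1}$ with the same bound on multiplicity. By Lebesgue's theorem, applied to a finite subcover, some component $V$ meets both $\{t_j=0\}$ and $\{t_j=1\}$ for some $j$.

The continuum $\gamma(\overline V)$ lies within $1/n$ of $\prod_kC_k$ in each coordinate. Its image under $f$ has diameter at most $1/n$, and its $j$th projection contains $a_j$ and $b_j$. Along a subsequence of values of $n$, the index $j$ is fixed and these continua converge in the Hausdorff metric. The limit is a continuum with the required properties.
\end{proof}

For a continuous SEP statistic $\T$, a \emph{$\T$-continuum} is a continuum in some $\mathcal P_n$ on which $\T$ is constant. Write $X\sim_\T X'$ if some $\T$-continuum contains both data sets. This is an equivalence relation, because the union of two intersecting $\T$-continua is another. By \eqref{eq:sep} and the continuity of pooling, the set $C+C'$ of pairwise sums of two $\T$-continua is also a $\T$-continuum. Hence
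\begin{equation}\label{eq:cong}
X\sim_\T X',\quad Y\sim_\T Y'\quad\Longrightarrow\quad X+Y\sim_\T X'+Y'.
\end{equation}

For finitely supported real functions on $\X$, write $u\preceq E$ if $|u(x)|\le E(x)$ for every $x$. Let $K_0$ be the space of functions supported on $\G$ whose values sum to zero, with Euclidean norm $\|\cdot\|$. Its dimension is $D-1$. Fix the integers
\[
\kappa=\lceil8D^2/\epsilon\rceil,\qquad\ell=4D^4\kappa,\qquad m=16D^7\kappa,\qquad\mu=m+m/D.
\]
The next definition records a subspace of motions that $\T$ cannot detect, together with the data needed to perform them.

\begin{definition}
A frame for $\T$ is a quadruple $(S,R,K,\Psi)$. Here $R>0$, $S\ge R\one$ is a data set, $K$ is a subspace of $K_0$, and $\Psi$ is a linear map from $K$ to the finitely supported functions on $\X$. We require:\\
(F1) $\kappa(\Psi v-v)\preceq\|v\|\,(S/R-\one)$ for every $v\in K$.\\
(F2) $K$ has a basis $b_1,\dots,b_q$ such that $\|b_k\|\le R$ and $S+\Psi b_k$ is a data set with $S+\Psi b_k\sim_\T S$, for each $k$.
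\end{definition}

The basis is empty if $K=\{0\}$. Since $v\preceq\|v\|\one$ and $\kappa\ge1$, condition (F1) gives
\begin{equation}\label{eq:dom}
\Psi v\preceq\frac{\|v\|}{R}S,\qquad\Psi v-v\preceq\frac{\|v\|}{\kappa R}S.
\end{equation}

\begin{lemma}\label{lem:move}
Let $(S,R,K,\Psi)$ be a frame for $\T$. Let $X$ be a data set and $v\in K$, with $X\ge DS$ and $X+\Psi v\ge DS$. There is a $\T$-continuum $C$ containing $X$ such that:\\
(A) Some $X'\in C$ satisfies $X'-X-\Psi v\preceq DS$.\\
(B) For each $Y\in C$, there are $t\in[0,1]$ and a data set $E\sim_\T(D+1)S$ with $Y-X-t\Psi v\preceq E$. One may take $t=0$ for $X$ and $t=1$ for $X'$.
\end{lemma}

\begin{proof}
Write $v=\sum_kc_kb_k$. As $t$ runs from $0$ to $1$, the vector $(\lfloor tc_k\rfloor)_k$ changes finitely often. Make simultaneous changes one at a time. This gives vectors $z^0=0,z^1,\dots,z^n\in\mathbb Z^q$, with consecutive ones differing by $\pm1$ in one coordinate. It also gives times $t_j\in[0,1]$, with $t_n=1$, such that $|z^j_k-t_jc_k|\le1$ for all $j,k$.

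The functions $Z_j=X+\sum_kz_k^j\Psi b_k$ are integer-valued. By \eqref{eq:dom} and $q\le D-1$,
\[
Z_j-X-t_j\Psi v\preceq(D-1)S.
\]
Since $X+t_j\Psi v\ge DS$ by convexity, each $Z_j$ is a data set with $Z_j\ge S$.

Two consecutive terms have the form $Z$ and $Z+\Psi b_k$, in some order. Let $C_k$ be a $\T$-continuum containing $S$ and $S+\Psi b_k$. Then $(Z-S)+C_k$ is a $\T$-continuum containing both terms. Let $C$ be the union of $\{X\}$ and this chain of continua. Part A holds with $X'=Z_n$. Every member of $C$ has the form $Z_j-S+F$ with $F\sim_\T S$, so part B holds with $t=t_j$ and $E=DS+F$. For $X$ and $X'$, take $E=(D+1)S$.
\end{proof}

The central step is that a new statistic removes no more directions than its dimension, while the ratio $|S|/R$ grows only by the factor $1+1/D$.

\begin{lemma}\label{lem:step}
Let $(S,R,K,\Psi)$ be a frame for $\T$, and let $\U$ be a continuous SEP statistic of dimension $d$. Then $(\T,\U)$ has a frame $(S',mR,K',\Psi')$ with
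\[
K'\subset K,\qquad\dim K'\ge\dim K-d,\qquad S'\sim_\T\mu S.
\]
\end{lemma}

\begin{proof}
Let $q'=\max(\dim K-d,0)$. We first construct orthogonal vectors $v_1,\dots,v_{q'}\in K$ and data sets $Y_l,Y_l',E_l$ such that
\begin{gather}
\ell R\le\|v_l\|\le D\ell R,\qquad Y'_l-Y_l-\Psi v_l\preceq E_l,\label{eq:new1}\\
Y_l\sim_{(\T,\U)}Y_l',\qquad Y_l\sim_\T2D\ell S,\qquad E_l\sim_\T2D^2S.\label{eq:new2}
\end{gather}
Suppose that $v_1,\dots,v_{l-1}$ have been found, with $l\le q'$. Choose orthonormal $u_0,\dots,u_d\in K$ orthogonal to them. In particular $d+1\le D-1$.

Put $X=2\ell S$. By \eqref{eq:dom}, $X+\Psi(\ell Ru_j)\ge\ell S\ge DS$. Lemma \ref{lem:move}, applied to $X$ and $\ell Ru_j$, gives a $\T$-continuum $C_j$ with distinguished members $X$ and $X_j'$. Apply Lemma \ref{lem:cross} to these continua and members, with
\[
f(W_0,\dots,W_d)=\U(W_0+\dots+W_d).
\]
The image of the resulting continuum under summation is a $(\T,\U)$-continuum. Hence there are $W_j,W_j'\in C_j$ and an index $j_0$ with
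\[
\sum_jW_j\sim_{(\T,\U)}\sum_jW_j',\qquad W_{j_0}=X,\qquad W'_{j_0}=X'_{j_0}.
\]
Let $t_j,t_j'$ be the parameters assigned to $W_j,W_j'$ by part B of Lemma \ref{lem:move}, with $t_{j_0}=0$ and $t'_{j_0}=1$. Set
\[
v_l=\ell R\sum_{j=0}^d(t_j'-t_j)u_j.
\]
This vector is orthogonal to its predecessors, and $\ell R\le\|v_l\|\le\sqrt{d+1}\,\ell R$.

The function $\sum_jW_j'-\sum_jW_j-\Psi v_l$ is bounded in absolute value by a sum of $2(d+1)$ data sets, each $\sim_\T$-equivalent to $(D+1)S$. As $2(d+1)(D+1)\le2D^2$, adding copies of $S$ to that sum gives $E_l$. Also $\sum_jW_j\sim_\T2(d+1)\ell S$. Adding $2(D-d-1)\ell S$ to both $\sum_jW_j$ and $\sum_jW_j'$ gives $Y_l$ and $Y_l'$. This proves \eqref{eq:new1} and \eqref{eq:new2}.

Let $K'$ be the span of the $v_l$, and define $\Psi'v_l=Y_l'-Y_l$. Put $\nu=m\kappa/\ell=4D^3\kappa$ and
\[
S'=m'S+\sum_{l=1}^{q'}(Y_l+\nu E_l),\qquad m'=\mu-q'(2D\ell+2D^2\nu).
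\]
Since $q'(2D\ell+2D^2\nu)=16q'D^5\kappa\le m/D$, we have $m'\ge m$. Thus $S'\ge mR\one$. By \eqref{eq:cong} and \eqref{eq:new2}, $S'\sim_\T\mu S$.

Condition (F2) holds because $\|v_l\|\le mR$ and
\[
S'+\Psi'v_l=(S'-Y_l)+Y_l'\sim_{(\T,\U)}S'.
\]
For (F1), let $v=\sum_lc_lv_l$. Orthogonality gives $|c_l|\le\|v\|/(\ell R)$, so \eqref{eq:new1} yields
\[
\kappa(\Psi'v-\Psi v)\preceq\frac{\kappa\|v\|}{\ell R}\sum_lE_l=\frac{\|v\|}{mR}\,\nu\sum_lE_l.
\]
Adding (F1) for the original frame, we obtain
\[
\kappa(\Psi'v-v)\preceq\|v\|\Big(\frac{mS+\nu\sum_lE_l}{mR}-\one\Big)\le\|v\|\Big(\frac{S'}{mR}-\one\Big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sim}]
If $r\ge D$, a moment scheme can determine $P$. We then round $(1-\epsilon)NP$ up and pad it to size $N$, which is possible since $\epsilon N\ge D$, and run $\A$ on the result. So assume that $r\le D-1$.

\emph{Sizes of the frames.} A constant statistic has the frame $(2\cdot\one,2,K_0,\mathrm{id})$. Indeed, $K_0$ has a basis of differences of two unit masses, and each $\mathcal P_n$ is a continuum. Given statistics $\T_1,\T_2,\dots$ in succession, Lemma \ref{lem:step} produces frames $(S_i,R_i,K_i,\Psi_i)$ for $(\T_1,\dots,\T_i)$, starting from this one. Write $\sim_i$ for the corresponding relation. Whatever the statistics are, $|S_i|=2D\mu^i$ and $R_i=2m^i$. For $i\le r$ it follows that
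\begin{equation}\label{eq:sizes}
|S_i|/R_i=D(1+1/D)^i\le3D,\qquad\kappa|S_i|\le N.
\end{equation}
The second bound uses \eqref{eq:size} and $\kappa\le9D^2/\epsilon$, which gives $\mu\le216D^9/\epsilon$ and $2D\kappa\le18D^3/\epsilon$. Define
\[
H_i=\frac{N}{\kappa|S_i|}\,S_i.
\]
This function has total mass $N/\kappa$, and $H_i\ge S_i$. We measure the reserve in multiples of $H_i$.

\emph{Changing the distribution.} Let $Q,Q'$ be distributions on $\G$ with $Q'-Q\in K_i$. Suppose that a data set $X$ satisfies $X\ge(1-\epsilon)NQ+cH_i$, where $c\ge7D$. We claim that there is $X'$ with
\begin{equation}\label{eq:shift}
X'\sim_iX,\qquad X'\ge(1-\epsilon)NQ'+(c-7D)H_i.
\end{equation}
The vector $v=(1-\epsilon)N(Q'-Q)$ has norm at most $2N$. By \eqref{eq:dom} and \eqref{eq:sizes}, $\Psi_iv-v\preceq6DH_i$. Hence
\[
X+\Psi_iv\ge(1-\epsilon)NQ'+(c-6D)H_i\ge DS_i.
\]
Since also $X\ge DS_i$, part A of Lemma \ref{lem:move} gives \eqref{eq:shift}.

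\emph{Converting the reserve.} Suppose that $X'\ge(1-\epsilon)NQ+cH_{i-1}$, where $c\ge1$. Let $k=\lfloor cN/(\kappa|S_i|)\rfloor$. Then $k\mu S_{i-1}\le cH_{i-1}$ and $kS_i\ge cH_i-S_i\ge(c-1)H_i$. Since $S_i\sim_{i-1}\mu S_{i-1}$, the data set $X''=X'-k\mu S_{i-1}+kS_i$ satisfies
\begin{equation}\label{eq:convert}
X''\sim_{i-1}X',\qquad X''\ge(1-\epsilon)NQ+(c-1)H_i.
\end{equation}

\emph{The moment scheme.} Let $c_i=7D+(r-i)(7D+1)$. After round $i$, the scheme $\B$ will have constructed statistics $\T_1,\dots,\T_i$, their frames, a distribution $P_i$ on $\G$ and a data set $X_i$ of size $N$. All of these depend on the input $P$ only through the first $i$ answers, and they satisfy:
\begin{enumerate}
\item[(a)] $P-P_i\in K_i$;
\item[(b)] $X_i\ge(1-\epsilon)NP_i+c_iH_i$;
\item[(c)] on input $X_i$, the first $i$ statistics selected by $\A$ are $\T_1,\dots,\T_i$.
\end{enumerate}
Let $P_0$ be uniform. Rounding $(1-\epsilon)NP_0+c_0H_0$ up gives a data set of size at most
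\[
(1-\epsilon)N+c_0N/\kappa+D\le N,
\]
because $D\le N/\kappa$ and $c_0+1=(r+1)(7D+1)\le8D^2\le\epsilon\kappa$. Pad it to size $N$ to obtain $X_0$.

In round $i$, let $\T_i$ be the $i$th statistic selected by $\A$ on input $X_{i-1}$, and construct the $i$th frame. The orthogonal complement of $K_i$ in $K_{i-1}$ is spanned by $d_i$ functions on $\G$, some possibly zero. Extend them continuously to $\X$, and let $\B$ request their integrals under $P$.

Using only the answers, choose a distribution $P_i$ on $\G$ that agrees with all the integrals requested so far. Then $P-P_i\in K_i$, and so $P_i-P_{i-1}\in K_{i-1}$. Apply \eqref{eq:shift} at level $i-1$ to $X_{i-1}$, with $Q=P_{i-1}$ and $Q'=P_i$, and then apply \eqref{eq:convert}. This gives $X_i\sim_{i-1}X_{i-1}$ satisfying (b). The statistics $\T_1,\dots,\T_{i-1}$ agree on $X_i$ and $X_{i-1}$. Thus $\A$ makes the same first $i$ selections on both, which proves (c).

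Finally, let $\Phi(\B(P))=\A(X_r)$. On answers that arise from no distribution on $\G$, define $\B$ and $\Phi$ arbitrarily. Since $c_r=7D$, properties (a) and (b) allow one more application of \eqref{eq:shift}. It gives $X^*\sim_rX_r$ with $X^*\ge(1-\epsilon)NP$. The statistics $\T_1,\dots,\T_r$ agree on $X^*$ and $X_r$, so (c) implies $\A(X^*)=\A(X_r)$.
\end{proof}

\section{Proofs of Theorems \ref{thm:minimax} and \ref{thm:fas}}\label{app:minimax}

\begin{proof}[Proof of Theorem \ref{thm:minimax}]
Applying moment schemes to $P_X$ shows that $e_N\le\emom$. For the other bound, let $\G$ be the set of centers, and let $(\phi_a)_{a\in\G}$ be a continuous partition of unity subordinate to the balls. For any $P$, define a distribution on $\G$ by $\widetilde P(a)=\int\phi_a\,dP$. Then $W_1(P,\widetilde P)\le\delta$, and
\[
\int\tau\,d\widetilde P=\int\sum_a\tau(a)\phi_a\,dP.
\]
Thus a moment scheme applied to $\widetilde P$ is a moment scheme, with the same profile, applied to $P$.

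Given $\A$ and $\hat\psi$, use Theorem \ref{thm:sim} with $\epsilon=\delta$ on the input $\widetilde P$, and report $\hat\psi(\A(X^*))$. Since $P_{X^*}\ge(1-\delta)\widetilde P$ and $\X$ has diameter at most one, $W_1(P_{X^*},P)\le2\delta$. The error therefore exceeds the worst-case error of $(\A,\hat\psi)$ by at most $\omega(2\delta)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fas}]
By Theorem \ref{thm:minimax}, it suffices to show that $\emom(\psi_\Gamma,(d))=a_d(\Gamma)$. This is the classical duality of optimal recovery. Integrating a separable approximant gives $\emom\le a_d$.

Conversely, let a moment scheme use $f_1,\dots,f_d$, and let $V$ be the span of $1,f_1,\dots,f_d$. Let $\rho(\theta)$ be the uniform distance from $\Gamma(\cdot,\theta)$ to $V$, so that $\sup_\theta\rho(\theta)\ge a_d(\Gamma)$. Suppose that $\rho(\theta)>0$. The Hahn--Banach and Riesz theorems give a signed measure of total variation norm one that annihilates $V$ and integrates $\Gamma(\cdot,\theta)$ to $\rho(\theta)$. It has total mass zero, so it equals $(P-Q)/2$ for probability measures $P,Q$. These have the same transcript, and their objective values at $\theta$ differ by $2\rho(\theta)$. The error on one of them is at least $\rho(\theta)$.
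\end{proof}

\section{Proof of Theorem \ref{thm:quantile}}\label{app:quantile}

Let $I=[a,b]$ with $a<b$. Call a continuum $C\subset\mathcal P_{2h+1}$ \emph{centered on $I$} if two conditions hold. First, every member consists of $h$ points at most $a$, one point of $I$, and $h$ points at least $b$. Second, the medians of the members fill $I$.

\begin{lemma}\label{lem:median}
Let $C$ be a $\T$-continuum centered on $I$, and let $\U$ be a continuous SEP statistic of dimension $d$. Then the $(2d+1)$-fold sum $C+\dots+C$ contains a $(\T,\U)$-continuum centered on an interval of length $|I|/(d+1)$.
\end{lemma}

\begin{proof}
Divide $I$ into equal closed intervals $I^0,\dots,I^d$, from left to right. We first find a continuum $C^j\subset C$ whose set of medians is exactly $I^j=[\alpha,\beta]$. The cut-wire theorem \citep[Theorem 5.2]{Nadler} states that if no connected subset of a compact metric space meets both of two closed sets, then the space splits into two disjoint closed parts, one containing each. Apply it to $\{X\in C:\alpha\le\operatorname{med}X\le\beta\}$ and its two subsets with medians $\alpha$ and $\beta$. Given such a splitting, we could adjoin $\{\operatorname{med}\le\alpha\}$ to the first part and $\{\operatorname{med}\ge\beta\}$ to the second, and so disconnect $C$. Hence some component meets both subsets, and we take it as $C^j$.

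Apply Lemma \ref{lem:cross} to $\U(W_0+\dots+W_d)$ on $\prod_jC^j$, marking in each $C^j$ two members whose medians are the endpoints of $I^j$. We obtain an index $j$ and a continuum of tuples along which $\T$ and $\U$ of the sum are constant. By connectedness, the median of $W_j$ fills $I^j$.

To each such sum add $d-j$ copies of a fixed member of $C$ with median $\min I$, and $j$ copies of a fixed member with median $\max I$. By \eqref{eq:sep}, the result is a $(\T,\U)$-continuum. Apart from the median of $W_j$, each member has $(2d+1)h+d$ points at most $\min I^j$ and equally many at least $\max I^j$. It is therefore centered on $I^j$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:quantile}]
For the lower bound, let $Z$ consist of $k-(L+1)/2$ zeros and $N+1-k-(L+1)/2$ ones, so that $|Z|=N-L$. Let $L_i$ and $M_i$ be the products of the first $i$ factors of $L$ and $M$. We construct $(\T_1,\dots,\T_i)$-continua $C_i\subset\mathcal P_{L_i}$, centered on intervals of length $1/M_i$, such that $\A$ selects $\T_1,\dots,\T_i$ on every member of
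\[
\mathcal K_i=Z+\underbrace{C_i+\dots+C_i}_{L/L_i\text{ terms}}.
\]
Start with $C_0=\mathcal P_1$. By \eqref{eq:sep}, the first $i-1$ answers are constant on $\mathcal K_{i-1}$, so $\A$ selects a single statistic $\T_i$ there. Lemma \ref{lem:median} gives $C_i$ with $\mathcal K_i\subset\mathcal K_{i-1}$, completing the induction. All members of $\mathcal K_r=Z+C_r$ have the same transcript, and their $k$th order statistics fill an interval of length $1/M$. Any estimate errs by at least $1/(2M)$ on one of them.

For the upper bound, fix $\eta>0$. Let $\rho_c$ be the continuous ramp that equals one for $x\le c$, equals zero for $x\ge c+\eta$, and is linear in between. Then
\begin{equation}\label{eq:ramp}
\sum_i\rho_c(x_i)\ge k\ \Longrightarrow\ x_{(k)}\le c+\eta,\qquad
\sum_i\rho_c(x_i)<k\ \Longrightarrow\ x_{(k)}>c.
\end{equation}
If $x_{(k)}$ is known to lie in an interval of length $w$, then $d_i$ equally spaced ramps confine it to one of length at most $w/(d_i+1)+\eta$. After $r$ rounds the length is at most $1/M+r\eta$. Report the midpoint, and let $\eta\to0$.
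\end{proof}

\section{Proof of Theorem \ref{thm:loss}}\label{app:loss}

\emph{Part B.} Divide $[0,1]$ into $d+1$ intervals of length $h=1/(d+1)$. For $t\in[-1,1]^{d+1}$, form $P_t$ by letting the $j$th interval contribute mass $h(1-t_j)/2$ at its midpoint and $h(1+t_j)/4$ at each endpoint. The map $t\mapsto P_t$ is affine. On input $P_0$, a moment scheme requests $d$ scalar integrals. Hence there is $t$ with $\max_j|t_j|=1$ for which these integrals agree on $P_t$, $P_0$ and $P_{-t}$. The three inputs then have the same transcript.

Choose $j$ with $|t_j|=1$, and let $\theta$ be the $j$th midpoint. The function $|x-\theta|$ is affine in $x$ on every other interval, so $\psi_0(P_t)(\theta)$ and $\psi_0(P_{-t})(\theta)$ differ by exactly $h^2/2$. Thus $\emom\ge h^2/4$.

The functional $\psi_0$ is $1$-Lipschitz for $W_1$. Apply Theorem \ref{thm:minimax} with $\delta=h^2/16$ and $D=1/\delta$. Since $(2D)^9/\delta=2^{49}(d+1)^{20}\le(6d+6)^{20}$, we obtain
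\[
\tfrac12\emom(\psi_0,\dd)\le e_N(\psi_0,\dd)\le\emom(\psi_0,\dd).
\]
This proves part B, and reduces parts A and C to moment schemes.

\emph{Part A.} By the proof of Theorem \ref{thm:fas}, we must show that $a_d(|x-\theta|)$ has order $d^{-3/2}$. We include a proof of this classical fact. The sine and Faber--Schauder expansions of $\min(x,\theta)-x\theta$ give
\[
x+\theta-2x\theta-|x-\theta|=\sum_{j\ge1}\frac{4\sin(\pi jx)\sin(\pi j\theta)}{\pi^2j^2}=\sum_{k\ge0}2^{-k-1}\sum_{j=1}^{2^k}\Lambda_{kj}(x)\Lambda_{kj}(\theta),
\]
where $\Lambda_{kj}$ is the symmetric tent of height one on $[(j-1)2^{-k},j2^{-k}]$. This kernel has singular values $2/(\pi j)^2$, and $x+\theta-2x\theta$ has rank two. Schmidt's theorem gives $a_d^2\ge\sum_{j>d+3}4/(\pi j)^4$, which is the lower bound.

For the upper bound, fix $n\ge1$. Keep the levels $k\le n$, which have $O(2^n)$ terms. Discard the levels $k>2n$, at a cost of $O(2^{-2n})$. For $n<k\le2n$, choose a prime $p$ between $2^{(3n-k)/4}$ and twice that number. As $p^8\ge2^k$, we may assign to the indices $j$ distinct polynomials of degree at most seven over $\mathbb F_p$. As in \citet{DeVore}, the normalized indicators of their graphs are unit vectors $u_j\in\R^{p^2}$ with $0\le\langle u_j,u_{j'}\rangle\le7/p$ for $j\ne j'$. Replace the inner sum at level $k$ by
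\[
\Big\langle\sum_j\Lambda_{kj}(x)u_j,\ \sum_j\Lambda_{kj}(\theta)u_j\Big\rangle.
\]
At most one tent of each level is nonzero at any point, so the inner sum changes by at most $7/p$. These levels now use $\sum_{k>n}O(2^{(3n-k)/2})=O(2^n)$ terms, and contribute error $\sum_{k>n}O(2^{-3(n+k)/4})=O(2^{-3n/2})$. Taking $2^n$ to be of order $d$ proves the upper bound, after enlarging $C$ to cover small $d$.

\emph{Part C.} Let $\phi_0,\dots,\phi_n$ be the piecewise linear hat functions at the points $j/n$. They sum to one, so $n$ integrals determine all their means. Put $w_j=\int(\phi_{j-1}+\phi_j)\,dP$. Then $w_j$ bounds the mass of $[(j-1)/n,j/n]$, and $\sum_jw_j\le2$. Divide this interval into $\lfloor nw_j\rfloor+1$ equal parts. There are at most $3n+1$ endpoints in all. In the second round, request $\psi_0(P)$ at each of them, and interpolate linearly.

On a part of length $h$, interpolation of $\theta\mapsto|x-\theta|$ is exact unless $x$ lies in that part, and then errs by at most $h/2$. The error on the $j$th interval is therefore at most
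\[
\frac{w_j}{2n(\lfloor nw_j\rfloor+1)}\le\frac1{2n^2}.
\]
This proves part C. \qed

\section{Proofs of Theorem \ref{thm:small} and Proposition \ref{prop:sharp}}\label{app:small}

\begin{proof}[Proof of Theorem \ref{thm:small}]
Choose an integer $n\ge2/\delta$, and call $nx\bmod1$ the phase of $x$. The first $r-1$ rounds find an interval containing few phases. Write $M_i=\prod_{j\le i}(d_j+1)$. After round $i$ we will have a continuous $1$-periodic function $\phi_i\ge0$, equal to one on a nonempty open interval $J_i\subset(0,1)$. The sum $\sum_{x\in X}\phi_i(nx)$, counted with multiplicity, will be known and at most $N/M_i$.

Start with $\phi_0=1$ and $J_0=(0,1)$. In round $i<r$, take a continuous periodic partition of unity $\chi_0,\dots,\chi_{d_i}$, each member of which equals one on an open subinterval of $J_{i-1}$. Request the sums for $d_i$ of the functions $\phi_{i-1}\chi_j$, and find the last by subtraction. Let $\phi_i$ be the first function with the smallest sum, and $J_i$ its subinterval.

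Write $J_{r-1}=(\alpha,\beta)$. It contains the phases of at most $N/M_{r-1}<(d_r+1)/3$ observations, hence of at most $s=\lfloor d_r/3\rfloor$. Note that $2s+1\le d_r$. For $0\le j<n$, let $\rho_j$ be the ramp that falls from one to zero on $[(j+\alpha)/n,(j+\beta)/n]$. Put $c_j(X)=\sum_i\rho_j(x_i)$. All but at most $s$ of these numbers are integers. Choose vectors $u_0,\dots,u_{n-1}\in\R^{d_r}$ whose entries are jointly algebraically independent over $\mathbb Q$. In the last round request $\sum_jc_j(X)u_j$, which is a continuous SOT statistic.

Suppose that $X$ and $X'$ have the same transcript, and let $\Delta_j=c_j(X)-c_j(X')$. Then $\sum_j\Delta_ju_j=0$, and $\Delta_j$ is an integer outside a set $F$ of at most $2s$ indices. If some $\Delta_j$ with $j\notin F$ were nonzero, then the at most $d_r$ vectors
\[
u_j\quad(j\in F),\qquad\sum_{j\notin F}\Delta_ju_j
\]
would be linearly independent. Indeed, a maximal minor of their matrix is a nonzero integer polynomial in the entries of the $u_j$. This contradicts $\sum_j\Delta_ju_j=0$. Hence $\Delta_j=0$ outside $F$, and the independence of the $u_j$ with $j\in F$ gives $\Delta_j=0$ on $F$ as well.

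The transcript therefore determines every $c_j(X)$. By \eqref{eq:ramp}, it confines every order statistic to an interval of length at most $2/n\le\delta$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:sharp}]
Take $d_i=\lfloor(D-2)/r\rfloor$ for every $i$. Then $\sum_id_i\le D-2$ and $M\ge((D-1)/r)^r>3N$. Let $\A$ be the scheme of Theorem \ref{thm:small}, with $\delta$ smaller than the least distance between points of $\G$.

Suppose that $\B$ and $\Phi$ satisfy the conclusion of Theorem \ref{thm:sim}. Run $\B$ on the uniform distribution $P_0$ on $\G$. Since $\dim K_0=D-1$, some $v\in K_0$ with $\max_a|v(a)|=1/D$ annihilates all the requested functions. The distributions $P_0\pm v$ have the same transcript under $\B$, so the corresponding data sets $X^*_\pm$ have the same transcript under $\A$.

We may assume that $v(a)=1/D$ for some $a\in\G$. As $D\ge3$, the data set $X^*_+$ has at least $2(1-1/D)N/D>N/D$ observations at $a$. On the other hand, $X^*_-$ has at least $(1-1/D)N$ observations in $\G\setminus\{a\}$, and so at most $N/D$ within $\delta$ of $a$. Their order statistics cannot all agree to within $\delta$, which contradicts Theorem \ref{thm:small}.
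\end{proof}

\end{appendices}

\end{document}
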